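# A Short Proof of Logarithmic Switching Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching regret measures an online learner against the best fixed decision on each segment of an arbitrary partition of time. Yang et al. (2026) showed that their algorithm IRESET pays $O(\log^2|\mathcal I|)$ for each segment $\mathcal I$ when the losses are strongly convex or exp-concave, up to factors of $\log\log T$. We give a short proof of this theorem, for the same algorithm and with the same constants. The key observation is that the loss on a dyadic block becomes subadditive once a small surcharge is added. This single inequality replaces the weighted recursion over the segment tree. The meta-algorithm is analyzed directly, so the only imported results are the static regret bounds of online gradient descent and the online Newton step. The proof treats both function classes together, supplies a necessary correction for segments of length one, and also yields a bound that does not depend on $T$.

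## 1. Introduction

In online convex optimization (OCO), a learner picks a point $\mathbf x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ in each round $t\in[T]$. A convex function $f_t$ is then revealed, and the learner pays $f_t(\mathbf x_t)$ (Zinkevich, 2003). Static regret compares the total payment with that of the best fixed point. Online gradient descent (OGD) makes it logarithmic in $T$ for strongly convex losses, and the online Newton step (ONS) does so for exp-concave losses (Hazan et al., 2007). When the environment changes, however, one fixed point is a weak benchmark.

### 1.1. Adaptive Regret and Switching Regret

A *segmentation* $\mathcal S$ divides $[T]$ into intervals called segments. Its *switching regret* is

$$
\text{SW-Reg}_T(\mathcal S)=\sum_{\mathcal I\in\mathcal S}\Big[\sum_{t\in\mathcal I}f_t(\mathbf x_t)-\min_{\mathbf u\in\mathcal X}\sum_{t\in\mathcal I}f_t(\mathbf u)\Big].
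$$

Adaptive algorithms bound each bracket separately (Hazan & Seshadhri, 2009; Daniely et al., 2015), but their guarantees contain a logarithm of $T$ even on short segments. By bounding only the sum, Pasteris et al. (2024) obtained $O(\sum_{\mathcal I}\sqrt{|\mathcal I|})$ for convex losses with the algorithm RESET. Yang et al. (2026, Theorem 2) then obtained logarithmic bounds for curved losses with its variant IRESET. Their theorem has since served as a black box for dynamic regret (Wang et al., 2026). We know of no proof other than the original one.

**Existing analyses of recursive mixtures.** Both algorithms mix, on every dyadic block, a fresh expert with the recursive output on the two halves. This design goes back to context tree weighting (Willems et al., 1995). It was applied to partitions of time in partition tree weighting (Veness et al., 2013) and by Gokcesu & Gokcesu (2020). The usual analysis charges a mixing cost to each node of a pruned tree; see Mattern (2023) for a general version.

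The closest precedent for our argument is Veness et al. (2013). For the log loss, they pay a constant per node and use that at least half of the nodes are leaves. Our surcharge is a local form of that count, which also permits the cost to grow with the level.

### 1.2. Technical Challenges and Our Contributions

The original proof has two substantial parts.

- **Meta-regret:** It imports the second-order bound for Adapt-ML-Prod (Gaillard et al., 2014, Corollary 4), and combines it with curvature as in Zhang et al. (2022).
- **Tree recursion:** It defines stationary, fundamental and relevant vertices relative to $\mathcal S$. An induction distributes each ancestor's cost among its fundamental descendants with geometric weights. The weights are summed, and the fundamental vertices are counted using a structural fact from Pasteris et al. (2024).

We simplify both parts.

- First, we prove the meta-regret bound by two telescoping sums, once for both function classes. On a block of length $2^h$, the bound is a concave function $M(h)$.
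- Second, we replace the tree recursion by the inequality $M(h)+M(h+2)\le 2M(h+1)$. It shows that a block's loss plus $M(h+2)$ is subadditive. No vertices are classified, and the segmentation enters only in the final summation.

**Organization.** Section 2 collects elementary facts. Section 3 states the theorem and gives the main argument, and Section 4 concludes. Appendix A contains the three remaining calculations.

## 2. Preliminaries

### 2.1. Assumptions

We keep the setting of Yang et al. (2026), including the convention that $T=2^H$ for an integer $H$.

**Assumption 1.** *For all $t$ and all $\mathbf x,\mathbf y\in\mathcal X$, we have $\|\nabla f_t(\mathbf x)\|\le G$ and $\|\mathbf x-\mathbf y\|\le D$.*

**Assumption 2.** *Either every $f_t$ is $\lambda$-strongly convex, or every $f_t$ is $\alpha$-exp-concave, meaning that $e^{-\alpha f_t}$ is concave.*

The following notation lets us handle the two cases together.

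| Losses | Expert-algorithm | $\kappa_0$ | $\kappa$ | $C$ |
|---|---|---|---|---|
| $\lambda$-strongly convex | OGD | $G^2/\lambda$ | $G^2/\lambda$ | $G^2/\lambda$ |
| $\alpha$-exp-concave | ONS | $1/\alpha$ | $1/\alpha+GD$ | $5d(1/\alpha+GD)$ |

We use curvature through a variant of Lemma 3 of Hazan et al. (2007), proved in Appendix A.1.

**Lemma 1.** *Under Assumptions 1 and 2, let $\mathbf y,\mathbf z\in\mathcal X$ and $a=\langle\nabla f_t(\mathbf z),\mathbf z-\mathbf y\rangle$. Then*

$$
f_t(\mathbf z)-f_t(\mathbf y)\le a-\frac{a^2}{2\kappa}.
$$

The next statement is the only result that we quote.

**Lemma 2** (Hazan et al., 2007, Theorems 1 and 2; for OGD see also Shalev-Shwartz et al., 2011, Lemma 1). *Under Assumption 1, consider $n\ge2$ rounds. On $\lambda$-strongly convex losses, OGD with step sizes $1/(\lambda t)$ has static regret at most $\frac{G^2}{2\lambda}(1+\ln n)$. On $\alpha$-exp-concave losses, ONS has static regret at most $5d(1/\alpha+GD)\ln n$.*

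Over a single round, any decision has regret at most $GD$.

### 2.2. Dyadic Blocks: Notations and Proposition

Write $(p,q]=\{p+1,\dots,q\}$. A *block of level $h$* is an interval $((k-1)2^h,k2^h]\subseteq[T]$ with $k$ a positive integer. Two blocks are either nested or disjoint. For an interval $\mathcal I$, set

$$
m_{\mathcal I}=\max\{1,\lceil\log_2|\mathcal I|\rceil\},\qquad\text{so that}\qquad 2^{m_{\mathcal I}-1}\le|\mathcal I|.
$$

We need the standard dyadic decomposition (cf. Daniely et al., 2015).

**Proposition 1.** *Every interval $\mathcal I\subseteq[T]$ can be partitioned into blocks of levels $0,\dots,m_{\mathcal I}-1$, with at most two blocks of each level.*

*Proof.* A singleton is a block. Otherwise, let $\mathcal I=(p,q]$, and choose the integer $c$ with $p<c<q$ that is divisible by the highest power of two, say $2^v$. The numbers $c\pm2^v$ are multiples of $2^{v+1}$, so both $c-p$ and $q-c$ are at most $2^v$.

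Expand these two lengths in binary, and lay the pieces outward from $c$, longest first. The endpoints of each piece are then multiples of its length, so each piece is a block. On each side the levels are distinct, and they are below $m_{\mathcal I}$ because the side is shorter than $\mathcal I$. $\square$

## 3. Our Approach

We recall the algorithm and its guarantee, present the proof, and then comment on general convex losses.

### 3.1. The IRESET Algorithm

At each level $h=0,\dots,H$, IRESET runs a copy of the expert-algorithm and restarts it on every block of that level. Let $\mathbf x_{t,h}$ be its decision. The algorithm sets $\mathbf z_{t,0}=\mathbf x_{t,0}$, forms $\mathbf z_{t,h}$ by mixing $\mathbf x_{t,h}$ with $\mathbf z_{t,h-1}$, and plays $\mathbf x_t=\mathbf z_{t,H}$.

The mixing rule is Adapt-ML-Prod, also restarted on every block. Fix a block of level $h\ge1$ and number its rounds $1,\dots,n=2^h$. Write $\mathbf y_t^1=\mathbf x_{t,h}$, $\mathbf y_t^2=\mathbf z_{t,h-1}$ and $\mathbf z_t=\mathbf z_{t,h}$. Starting from $w_0^j=\eta_0^j=1/2$ for $j=1,2$, the rule is

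$$
\mathbf z_t=\frac{\sum_j\eta^j_{t-1}w^j_{t-1}\mathbf y^j_t}{\sum_j\eta^j_{t-1}w^j_{t-1}},\qquad
r_t^j=\frac{\langle\nabla f_t(\mathbf z_t),\mathbf z_t-\mathbf y_t^j\rangle}{2GD},\qquad
L_t^j=\sum_{s=1}^{t}(r_s^j)^2,
\tag{1}
$$

$$
\eta_t^j=\min\Big\{\frac12,\sqrt{\frac{\ln2}{1+L_{t-1}^j}}\Big\},\qquad
w_t^j=\Big(w_{t-1}^j\big(1+\eta_{t-1}^jr_t^j\big)\Big)^{\eta_t^j/\eta_{t-1}^j}.
\tag{2}
$$

Empty sums are zero. In the notation of Yang et al. (2026), $r$ is $\frac12-\ell$. Gaillard et al. (2014) define $\eta_t^j$ with $L_t^j$ in place of $L_{t-1}^j$, and our proof covers either choice.

**Theorem 1** (Yang et al., 2026, Theorem 2). *Under Assumptions 1 and 2, run IRESET with the expert-algorithm in the table. For every segmentation $\mathcal S$,*

$$
\text{SW-Reg}_T(\mathcal S)\le\sum_{\mathcal I\in\mathcal S}2m_{\mathcal I}\big(2\Xi+C\ln|\mathcal I|\big),
$$

*where*

$$
\Xi=2\Gamma GD\Big(2+\frac1{\sqrt{\ln2}}\Big)+\frac{\kappa_0\Gamma^2}{2\ln2},\qquad
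\Gamma=3\ln2+\ln\Big(1+\frac{1+\ln(T+1)}e\Big).
$$

**Remark.** The original statement has $\lceil\log_2|\mathcal I|\rceil$ in place of $m_{\mathcal I}$. The two agree except on singletons, where a correction is necessary. Take $\mathcal X=[-1,1]$ and $f_t(x)=(x-y_t)^2$, with $y_t\in\{\pm1\}$ chosen so that $x_ty_t\le0$. These losses belong to both classes. The segmentation into singletons has regret at least $T$, while the uncorrected bound is zero.

**Remark.** For exp-concave losses, Appendix A.6 of Yang et al. (2026) cancels a quadratic term with coefficient $\alpha/2$. The lemma invoked there provides only $\frac14\min\{\alpha,1/(4GD)\}$. Our proof shows that their stated constant, with $\kappa_0=1/\alpha$, is nevertheless valid in the theorem.

### 3.2. Our Simplified Analysis

For $h\ge0$, define

$$
\gamma_h=\ln(2h+4),\qquad M(h)=4GD\gamma_h+\frac{\kappa\gamma_h^2}{2\ln2}.
$$

Both $\ln x$ and $\ln^2x$ are concave for $x\ge e$. Hence $M$ is concave, and

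$$
M(h)+M(h+2)\le2M(h+1).
\tag{3}
$$

The function $M$ bounds the meta-regret, as we prove in Appendix A.2.

**Lemma 3.** *Under Assumptions 1 and 2, every block $J$ of level $h\ge1$ satisfies*

$$
\sum_{t\in J}f_t(\mathbf z_{t,h})\le\min\Big\{\sum_{t\in J}f_t(\mathbf x_{t,h}),\ \sum_{t\in J}f_t(\mathbf z_{t,h-1})\Big\}+M(h).
$$

We can now give the main argument.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that the expert-algorithm has static regret at most $R(h)\ge0$ over $2^h$ rounds. Put $\rho(h)=2M(h+1)+R(h)$. For every segmentation $\mathcal S$, IRESET satisfies*

$$
\text{SW-Reg}_T(\mathcal S)\le2\sum_{\mathcal I\in\mathcal S}\ \sum_{h=0}^{m_{\mathcal I}-1}\rho(h).
$$

*Proof.* For a block $J$ of level $h$, define its surcharged loss

$$
\Phi(J)=\sum_{t\in J}f_t(\mathbf z_{t,h})+M(h+2).
$$

If $J$ has halves $J'$ and $J''$, then Lemma 3 and (3) give

$$
\Phi(J)\le\sum_{t\in J}f_t(\mathbf z_{t,h-1})+2M(h+1)=\Phi(J')+\Phi(J'').
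\tag{4}
$$

In the same way, for every $\mathbf u\in\mathcal X$,

$$
\Phi(J)\le\sum_{t\in J}f_t(\mathbf x_{t,h})+2M(h+1)\le\sum_{t\in J}f_t(\mathbf u)+\rho(h).
\tag{5}
$$

This also holds for $h=0$, since $\mathbf z_{t,0}=\mathbf x_{t,0}$ and $M(0)\ge0$.

Partition every segment by Proposition 1, and let $\mathcal P$ be the resulting partition of $[T]$. Since blocks are nested or disjoint, $\mathcal P$ arises from $[T]$ by repeatedly halving a block. So (4) gives

$$
\sum_{t=1}^Tf_t(\mathbf x_t)\le\Phi([T])\le\sum_{J\in\mathcal P}\Phi(J).
$$

Apply (5) to each $J\in\mathcal P$, taking $\mathbf u$ to be the comparator of the segment that contains $J$. A segment $\mathcal I$ contributes at most two blocks of each level below $m_{\mathcal I}$, which proves the claim. $\square$

Theorem 1 follows by arithmetic. With the regret bounds of OGD and ONS, Appendix A.3 checks that

$$
\rho(h)\le2\Xi+2Ch\ln2\qquad(0\le h\le H).
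\tag{6}
$$

Writing $m=m_{\mathcal I}$, the contribution of $\mathcal I$ is therefore at most

$$
2\sum_{h=0}^{m-1}(2\Xi+2Ch\ln2)=2m\big(2\Xi+C(m-1)\ln2\big)\le2m\big(2\Xi+C\ln|\mathcal I|\big).
$$

This proves Theorem 1.

**Remark.** Theorem 2 does not involve $T$. For OGD and ONS we have $\rho(h)=O((GD+C)(1+h))$, so

$$
\text{SW-Reg}_T(\mathcal S)=O\Big((GD+C)\sum_{\mathcal I\in\mathcal S}\log^2(1+|\mathcal I|)\Big)
$$

with an absolute implied constant. There is no need to treat $\log\log T$ as a constant.

### 3.3. General Convex Functions and Universality

The same argument works without curvature. For convex losses, inequality (9) in Appendix A.2, together with $L_n\le n/4$ and $\gamma_h\le\Gamma$, bounds the meta-regret on $J$ by $B\sqrt{|J|}$, where $B=6\Gamma GD$. Take the surcharge $3B\sqrt{|J|}$. Subadditivity now follows from $4\sqrt n\le 6\sqrt{n/2}$.

If the expert has regret at most $A\sqrt n$ over $n$ rounds, each block in (5) costs at most $(A+4B)\sqrt{|J|}$. Proposition 1 and a geometric sum then give

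$$
\text{SW-Reg}_T(\mathcal S)\le7(A+4B)\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|}.
$$

The rule (1)–(2) uses neither $\lambda$ nor $\alpha$. With a universal expert such as Maler (Wang et al., 2019), this bound and Theorem 2 therefore apply to one and the same algorithm, as in Theorem 3 of Yang et al. (2026).

## 4. Conclusion

The switching regret bound of IRESET follows from a concave bound on the cost of mixing two experts. Concavity makes the surcharged loss subadditive, and binary expansion does the rest. The argument recovers the published constants and removes the dependence on the horizon. It does not close the gap between $\log^2|\mathcal I|$ and the $\log|\mathcal I|$ lower bound noted by Yang et al. (2026).

## A. Proofs

### A.1. Proof of Lemma 1

Strong convexity gives $f_t(\mathbf z)-f_t(\mathbf y)\le a-\frac\lambda2\|\mathbf z-\mathbf y\|^2$. The claim follows from $|a|\le G\|\mathbf z-\mathbf y\|$.

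In the exp-concave case, the tangent to $e^{-\alpha f_t}$ at $\mathbf z$ gives $e^{-\alpha f_t(\mathbf y)}\le e^{-\alpha f_t(\mathbf z)}(1+\alpha a)$. Thus $1+\alpha a>0$. Since also $a\le GD$,

$$
f_t(\mathbf z)-f_t(\mathbf y)\le\frac{\ln(1+\alpha a)}\alpha
=a-a^2\int_0^1\frac{s\,\mathrm ds}{1/\alpha+sa}\le a-\frac{a^2}{2(1/\alpha+GD)}.\qquad\square
$$

### A.2. Proof of Lemma 3

Following Gaillard et al. (2014), we bound the weights from above and below. We use a logarithmic form of their power inequality, so that the upper bound telescopes. The final cancellation by curvature is that of Zhang et al. (2022).

Use the notation of (1)–(2), and omit $j$ from statements that hold for both inputs. Since $|r_t|\le1/2$, the weights stay positive, $L_t\le1+L_{t-2}$, and $L_n\le n/4$. The learning rates are nonincreasing. As $n\ge2$, they satisfy

$$
\eta_{t-1}^2L_t\le\ln2,\qquad \eta_n^{-2}\le4+\frac{L_n}{\ln2}\le4n.
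\tag{7}
$$

**Upper bound.** The definition of $\mathbf z_t$ gives $\sum_j\eta_{t-1}^jw_{t-1}^jr_t^j=0$. So the multiplication by $1+\eta^j_{t-1}r^j_t$ in (2) preserves the total weight. For the exponentiation, we use

$$
v^\theta\le v+\frac1e\ln\frac1\theta\qquad(v>0,\ 0<\theta\le1).
$$

This holds because $u(s)=v^{\exp(-s)}$ has derivative $u\ln(1/u)\le1/e$. Apply it with $\theta=\eta^j_t/\eta^j_{t-1}$ and sum over $t$ and $j$. By (7), $\eta_0/\eta_n\le\sqrt n$, so

$$
w_n^1+w_n^2\le1+\frac1e\sum_j\ln\frac{\eta_0^j}{\eta_n^j}\le1+\frac{\ln n}e\le1+\frac h2.
\tag{8}
$$

**Lower bound.** We have $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $r_t^2=L_t-L_{t-1}\le2\sqrt{L_t}\,(\sqrt{L_t}-\sqrt{L_{t-1}})$. Hence (2) and (7) give

$$
\frac{\ln w_t}{\eta_t}-\frac{\ln w_{t-1}}{\eta_{t-1}}
=\frac{\ln(1+\eta_{t-1}r_t)}{\eta_{t-1}}
\ge r_t-\eta_{t-1}r_t^2
\ge r_t-2\sqrt{\ln2}\,\big(\sqrt{L_t}-\sqrt{L_{t-1}}\big).
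$$

Put $\sigma=\sqrt{L_n/\ln2}$, so that $1/\eta_n\le2+\sigma$ by (7). Summing over $t$, and using (8) and $(\ln w_0)/\eta_0=-\ln4$, we obtain

$$
\sum_{t=1}^nr_t\le(2+\sigma)\ln\Big(1+\frac h2\Big)+(1+\sigma)\ln4\le(2+\sigma)\gamma_h.
\tag{9}
$$

**Curvature.** Apply Lemma 1 with $a=2GDr_t$ and write $b=2GD\sigma$. For either input,

$$
\sum_{t=1}^n\big(f_t(\mathbf z_t)-f_t(\mathbf y_t)\big)
\le4GD\gamma_h+\gamma_hb-\frac{\ln2}{2\kappa}\,b^2
\le4GD\gamma_h+\frac{\kappa\gamma_h^2}{2\ln2}=M(h),
$$

where the second inequality maximizes over $b$. $\square$

### A.3. Proof of Inequality (6)

Since $8(\ln2)/e>2$, we have $e^\Gamma\ge8+2H$. Thus $\Gamma\ge2$, and $\gamma_{h+1}\le\Gamma$ for $h\le H$. Comparing the definitions of $M$ and $\Xi$, and using $4\Gamma/\sqrt{\ln2}\ge8$, gives

$$
2M(h+1)\le2\Xi-8GD+(\kappa-\kappa_0)\frac{\gamma_{h+1}^2}{\ln2}.
$$

For strongly convex losses, $\kappa=\kappa_0$. Lemma 2 and the single-round bound allow $R(h)=GD+2Ch\ln2$, because $\frac12(1+h\ln2)\le2h\ln2$ for $h\ge1$. This proves (6).

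For exp-concave losses, $\kappa-\kappa_0=GD$, and we may take $R(h)=GD+Ch\ln2$. The concave function $h\mapsto\ln^2(2h+6)/\ln2$ has value below $4.7$ and slope below $1.8$ at zero, so it is at most $5+2h$. Therefore

$$
\rho(h)\le2\Xi-8GD+(5+2h)GD+GD+Ch\ln2\le2\Xi+2Ch\ln2,
$$

where the last step uses $2GD\le5GD\ln2\le C\ln2$. $\square$
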